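# Local spectral approximation for high-Péclet number convection-diffusion: the sharp threshold exponent for compressible flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many local eigenfunctions the multiscale spectral generalized finite element method (MS-GFEM) needs for steady convection-diffusion equations whose velocity field is not divergence-free. We work in the continuous setting in dimension $d\in\{2,3\}$, with measurable diffusion tensors and box-shaped subdomains. Suppose that the diffusion contrast and the relative oversampling are fixed, and that the divergence is at most of the order of the velocity divided by the subdomain size. If $P\ge2$ is the subdomain Péclet number, we prove that the local eigenvalues satisfy
$$\sqrt{\lambda_N}\le\exp\Big(-c\,\frac{N^{2/(d-1)}}{N^{1/(d-1)}+P}\Big)\qquad\text{for } N\ge C\big(P\sqrt{\log P}\big)^{\gamma_d},\qquad \gamma_2=\tfrac23,\quad\gamma_3=\tfrac65 .$$
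Neither coercivity nor small subdomains are required. The earlier estimate of Holbach, Bastian and Scheichl has the exponent $N^{1/d}$ and applies beyond thresholds of order $P^3$ and $P^{15/4}$.

The exponent $\gamma_d$ cannot be lowered. For every $\eta>0$ we construct uniformly Lipschitz flows, with bounded diffusion contrast, for which $P^{\gamma_d-\eta}$ eigenvalues stay bounded away from zero. For divergence-free flows the sharp exponent is the smaller number $(d-1)/2$.

## 1 Introduction

Stationary convection-diffusion equations describe the transport of solutes, heat and charge. When convection dominates and the medium is heterogeneous, their solutions carry fine structure over long distances. Multiscale methods and two-level solvers must represent this structure in a coarse space, whose dimension largely determines their cost. Constructions for this regime include localized orthogonal decompositions [2] and edge multiscale methods [5].

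MS-GFEM, due to Babuška and Lipton [1] and developed further in [14, 15], takes its local spaces from eigenproblems on spaces of local solutions. These spaces are optimal in the sense of Kolmogorov widths, and the first omitted eigenvalue controls the error. They also serve as coarse spaces for restricted additive Schwarz methods [18].

Holbach, Bastian and Scheichl [8] applied this approach to convection-diffusion equations in conservation form. Building on [14], they proved for Lipschitz velocity fields that
$$\sqrt{\lambda_N}\le C_je^{-c_jN^{1/d}}\qquad\text{for }N>N_j \tag{1.1}$$
on the $j$-th subdomain [8, Theorem 3.5 and Remark 3.6]. For a velocity of order one and a diffusion tensor between $\varepsilon$ and $1$, their constants are $c_j\sim\varepsilon^{1/2}$ and $N_j\sim\varepsilon^{-3}$ if $d=2$, or $N_j\sim\varepsilon^{-15/4}$ if $d=3$. Their experiments, which include an indefinite problem, succeed with far smaller spaces.

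For pure diffusion, Jin [9] and Hauck, Ma and Peterseim [7] recently replaced $N^{1/d}$ by $N^{1/(d-1)}$. Both use the energy determinants of Li and Wang [13], as do we. The argument needs the energy inside a cube to be bounded by a flux through its surface. This fails for compressible flows, because a sink can retain mass for an exponentially long time [4].

The contributions of this paper are the following.

1. We prove an eigenvalue bound for all Lipschitz velocity fields on box-shaped subdomains (Theorem 3.5). It is explicit in the Péclet number, the divergence, the contrast and the oversampling. For fixed contrast and oversampling, and a divergence bounded as in the abstract, it lowers the threshold in (1.1) to $P^{\gamma_d}$ up to a logarithm, where
$$\gamma_d=\frac{d(d-1)}{2d-1}.$$
2. We construct flows showing that $\gamma_d$ is optimal (Theorem 4.2).
3. For comparison, we treat flows with nonnegative divergence on convex subdomains, where the threshold exponent is $(d-1)/2$ (Theorems 3.7 and 4.1). This case is a short adaptation of [13]. For divergence-free flows it gives an explicit coarse dimension for the iteration of [8] (Corollary 3.9).

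The main tool is a weight that solves a weakly damped version of the equation. Dividing by a positive solution is a classical device; see [12] for a recent use. Here the damping keeps the logarithm of the weight small. The resulting loss of coercivity is confined to a subspace whose dimension we can bound.

Section 2 fixes the notation. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Governing equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $\nu$. We consider
$$\operatorname{div}(-A\nabla u+bu)=f\quad\text{in }\Omega,$$
with $u$ prescribed on a part $\Gamma_D$ of the boundary and $A\nabla u\cdot\nu$ prescribed on the remainder $\Gamma_O$. As in [8], $b\in W^{1,\infty}(\Omega;\mathbb R^d)$ satisfies $b\cdot\nu\ge0$ on $\Gamma_O$. The tensor $A$ is measurable and symmetric, with
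$$0<a_{\min}|\xi|^2\le|\xi|_A^2:=A\xi\cdot\xi\le a_{\max}|\xi|^2\qquad(\xi\ne0).$$

For an open set $U\subset\Omega$, put
$$B_U(u,v)=\int_U(A\nabla u-ub)\cdot\nabla v+\int_{\Gamma_O\cap\partial U}uv\,b\cdot\nu,\qquad \|u\|_{a,U}^2=\int_U|\nabla u|_A^2,$$
and let $a_U$ be the bilinear form of this seminorm. We omit $U$ when it is the whole domain of the function.

Let $H^1_D(U)$ consist of the functions in $H^1(U)$ that vanish on $\Gamma_D\cap\partial U$, and $H^1_{D,0}(U)$ of those that also vanish on $\Omega\cap\partial U$. The space of local solutions is
$$H_B(U)=\{u\in H^1_D(U):B_U(u,v)=0\text{ for all }v\in H^1_{D,0}(U)\}.$$

## 3 MS-GFEM for convection-diffusion problems

Let $\{\omega_j\}$ be an open cover of $\Omega$ with oversampling domains $\omega_j^*\supset\omega_j$. Let $\{\chi_j\}$ be a subordinate partition of unity with $0\le\chi_j\le1$ and $|\nabla\chi_j|\le C_\chi/\operatorname{diam}\omega_j$. The local eigenproblem of [8] asks for $\varphi\in H_B(\omega_j^*)$ with
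$$a_{\omega_j^*}(\chi_j\varphi,\chi_jv)=\lambda\,a_{\omega_j^*}(\varphi,v)\qquad\text{for all }v\in H_B(\omega_j^*).$$
Its eigenvalues are $\lambda_{j,1}\ge\lambda_{j,2}\ge\dots$, where a constant eigenfunction has eigenvalue $+\infty$. If $S_j$ is spanned by the first $n_j$ eigenfunctions, then
$$\inf_{\varphi\in S_j}\|\chi_j(u-\varphi)\|_a\le\sqrt{\lambda_{j,n_j+1}}\,\|u\|_{a,\omega_j^*}\qquad\text{for all }u\in H_B(\omega_j^*); \tag{3.1}$$
see [14] and [8, Theorem 3.4]. We now fix $j$ and drop it from the notation. By the min-max principle,
$$\lambda_N=\sup_{E\subset H_B(\omega^*),\ \dim E=N}\ \ \inf_{0\ne u\in E}\frac{\|\chi u\|_a^2}{\|u\|_{a,\omega^*}^2}. \tag{3.2}$$

Let $Q_t$ be concentric open cubes of side $t$, and put $\omega_t=Q_t\cap\Omega$. As in [8], we take $\omega=\omega_H$ and $\omega^*=\omega_{H^*}$ with $H<H^*$. Except in Theorem 3.7 and Corollary 3.9, we assume:

**(G)** $\omega^*$ is a box with faces parallel to those of the cubes, and all sides of $\omega$ are at least $H^*/4$.

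The box may touch both $\Gamma_D$ and $\Gamma_O$. The relevant parameters are
$$P=\frac{H^*\|b\|_\infty}{a_{\min}},\quad D=\frac{(H^*)^2\|\operatorname{div}b\|_\infty}{a_{\min}},\quad\Lambda=\frac{a_{\max}}{a_{\min}},\quad\delta=\frac{H^*-H}{H^*},\quad R=2+\Lambda+P+D.$$
Scaling leaves these and the eigenvalues unchanged. In proofs we therefore take $H^*=a_{\min}=1$, so that $|b|\le P$ and $|\operatorname{div}b|\le D$. Unless stated otherwise, the constants $C,c>0$ in this section depend only on $d$ and $C_\chi$.

Write $\Sigma_t=\partial Q_t\cap\Omega$ and $\Gamma_t=\Gamma_O\cap\partial\omega_t$. For integrable $g$ we have $\frac{d}{dt}\int_{\omega_t}g=\frac12\int_{\Sigma_t}g$ for almost every $t$. Multiplying test functions by Lipschitz approximations of the indicator of $Q_t$ gives, for $u\in H_B(\omega^*)$, $v\in H^1_D(\omega^*)$ and almost every $t$,
$$B_{\omega_t}(u,v)=\int_{\Sigma_t}v\,(A\nabla u-ub)\cdot\nu. \tag{3.3}$$
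We apply such identities on finite-dimensional spaces, so one exceptional null set suffices.

### 3.1 Auxiliary estimates

The first lemma is the determinant argument of [13].

**Lemma 3.1 (Energy determinants).** *Let $\mathcal E_t$, $H\le t\le1$, be nonnegative quadratic forms on a finite-dimensional space $E$, absolutely continuous and nondecreasing in $t$. Suppose that for almost every $t$ in a measurable set $I$ we have $\mathcal E_t'\ge\varkappa\mathcal E_t$ on a subspace of codimension at most $N_0$. If $\dim E\ge2N_0>0$, then some $u\ne0$ satisfies $\mathcal E_H(u)\le e^{-\varkappa|I|/2}\mathcal E_1(u)$.*

*Proof.* If $\mathcal E_H$ is degenerate, take a null vector. Otherwise $(\log\det\mathcal E_t)'$ is the sum of the eigenvalues of $\mathcal E_t'$ relative to $\mathcal E_t$. These are nonnegative, and for almost every $t\in I$ at least half of them are at least $\varkappa$. After integration, the eigenvalues of $\mathcal E_H$ relative to $\mathcal E_1$ have geometric mean at most $e^{-\varkappa|I|/2}$. ∎

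Next we construct the weight. Let $S\ge\log R$ be a parameter and put $\theta=e^{-S}$. We write $g^\pm=\max(\pm g,0)$.

**Lemma 3.2 (Damped weight).** *There is $m\in H^1(\omega^*)$ such that, for all $v\in H^1(\omega^*)$,*
$$\int_{\omega^*}\big((A\nabla m-mb)\cdot\nabla v+\theta mv\big)+\int_{\partial\omega^*}(b\cdot\nu)^+mv=(D+\theta)\int_{\omega^*}v+\int_{\partial\omega^*}(b\cdot\nu)^-v. \tag{3.4}$$
*With $\psi=\log m$, it satisfies*
$$1\le m\le CR^3e^S,\qquad\int_{\omega^*}|\nabla\psi|_A^2\le CDS, \tag{3.5}$$
$$\int_{\omega^*}\phi^2|\nabla\psi|_A^2\le CR^2\|\phi\|_{H^1(\omega^*)}^2\qquad\text{for all }\phi\in H^1(\omega^*). \tag{3.6}$$

*Proof.* Denote the left side of (3.4) by $\mathcal B(m,v)$. We start with a truncation argument of the kind used in [3]. Suppose that $\mathcal B(p,v)\ge0$ for all $v\ge0$. The choice $v=\min(p^-/\tau,1)$ gives
$$\theta\int p^-v\le P\int_{\{-\tau<p<0\}}|\nabla p|.$$
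The right side tends to zero as $\tau\to0$, so $p\ge0$. This proves uniqueness for (3.4), and the Fredholm alternative gives existence.

Since $\mathcal B(m-1,v)=\int(D-\operatorname{div}b)v$, we have $m\ge1$. Taking $v=1$ shows that $\int m\le CR/\theta$.

For $s\ge0$, let $\psi_s=(\psi-s)^+$ and test with $v=(e^{-s}-1/m)^+$. Then $v\le\psi_s\le mv$, and
$$\int(A\nabla m-mb)\cdot\nabla v=\int|\nabla\psi_s|_A^2+\int\psi_s\operatorname{div}b-\int_{\partial\omega^*}\psi_s\,b\cdot\nu.$$
In (3.4), the boundary terms combine to $(b\cdot\nu)^+(mv-\psi_s)+(b\cdot\nu)^-(\psi_s-v)\ge0$ on the left. Also $\theta mv\ge\theta v$. Hence
$$\int|\nabla\psi_s|_A^2\le2D\int\psi_s. \tag{3.7}$$

Let $\alpha(s)=|\{\psi>s\}|\le CRe^{S-s}$. Choose $s_0$ with $e^{s_0}=C'R^3e^S$, where $C'$ is large, so that $\alpha(s_0)$ is a small multiple of $R^{-2}$. For $s\ge s_0$, the Sobolev inequality then gives $\|\psi_s\|_4\le C\|\nabla\psi_s\|_2$. With (3.7), this yields $\|\psi_s\|_4\le CD\alpha(s)^{3/4}$, and therefore
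$$\alpha(s')\le(CD)^4(s'-s)^{-4}\alpha(s)^3\qquad(s'>s\ge s_0).$$
By Stampacchia's iteration lemma [10, Lemma II.B.1], this inequality forces $\alpha$ to vanish at $s_0+CD\alpha(s_0)^{1/2}\le s_0+C$. This proves the upper bound for $m$. Now (3.7) with $s=0$ gives the second part of (3.5).

Finally, test with $\phi^2/m$ for smooth $\phi$. The right side of (3.4) is nonnegative, so
$$\int\phi^2|\nabla\psi|_A^2\le\int\big(2\phi(A\nabla\psi-b)\cdot\nabla\phi+\phi^2b\cdot\nabla\psi+\phi^2\big)+P\int_{\partial\omega^*}\phi^2.$$
Young's inequality, the trace inequality and density give (3.6). ∎

By (3.5) and (3.6), multiplication by any power of $m$ is bounded on $H^1(\omega^*)$. For $u\in H_B(\omega^*)$ we write $w=u/m$ and define
$$\mathcal E_t(u)=\int_{\omega_t}m|\nabla w|_A^2,\qquad
\mathcal R_t(u)=\int_{\Sigma_t}m\Big(\sqrt\Lambda\,|w||\nabla w|_A+\big(P+\sqrt\Lambda\,|\nabla\psi|_A\big)w^2\Big).$$
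The next lemma restores the bound of the energy by a surface term, at the price of finitely many constraints.

**Lemma 3.3 (Weighted Caccioppoli-type inequality).** *There is $C_0=C_0(d)\ge1$ with the following property. Let $S\ge2C_0\log R$, and let $E\subset H_B(\omega^*)$ be finite-dimensional. For almost every $t\in(H,1)$, we have $\mathcal E_t\le2\mathcal R_t$ on a subspace of $E$ of codimension at most*
$$C\big(1+(S^{-1}D\log R)^{d/2}\big).$$

*Proof.* Put $F=A\nabla m-mb=m(A\nabla\psi-b)$ and $O_t=\int_{\Gamma_t}mw^2\,b\cdot\nu\ge0$. We localize (3.4) in the same way as (3.3). For $v=m^sw^2$ with $s\in[-1,0]$, this gives
$$\int_{\omega_t}(F\cdot\nabla v+\theta mv)+\int_{\Gamma_t}mv\,b\cdot\nu-\int_{\Sigma_t}vF\cdot\nu\ge0. \tag{3.8}$$
Here we used that $w=0$ on $\Gamma_D$. These test functions are admissible by density: before the cut-off is removed, all terms are continuous in $w\in H^1(\omega^*)$ by (3.6).

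Since $A\nabla u-ub=mA\nabla w+wF$, identity (3.3) with $v=w$ reads
$$\mathcal E_t+\int_{\omega_t}wF\cdot\nabla w+O_t=\int_{\Sigma_t}(mwA\nabla w+w^2F)\cdot\nu.$$
Subtracting half of (3.8) with $s=0$ leaves
$$\mathcal E_t+\tfrac12O_t\le\tfrac\theta2\int_{\omega_t}mw^2+\mathcal R_t. \tag{3.9}$$

It remains to absorb the volume term. Let $\beta=C_0S^{-1}\log R\le\frac12$ and $g=m^{\beta/2}w$, and put
$$X^2=\int_{\omega_t}g^2,\qquad Y^2=\int_{\omega_t}g^2|\nabla\psi|_A^2,\qquad Z^2=\mathcal E_t+O_t+\mathcal R_t.$$
Inequality (3.8) with $s=\beta-1$, together with $m^\beta\le m$, gives
$$(1-\beta)Y^2\le(1-\beta)\int_{\omega_t}g^2\,b\cdot\nabla\psi+2(Y+PX)Z+X^2+Z^2.$$
We have $\beta g^2\nabla\psi=\nabla(g^2)-2m^\beta w\nabla w$. Integration by parts therefore yields
$$\beta\int_{\omega_t}g^2\,b\cdot\nabla\psi\le DX^2+2PXZ+Z^2.$$
By Young's inequality, $\beta Y^2\le C\big((1+D)X^2+R^2Z^2\big)$. Consequently,
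$$\int_{\omega_t}|\nabla g|^2\le2Z^2+\tfrac12\beta^2Y^2\le C\big(\beta(1+D)X^2+R^2Z^2\big).$$

Divide $\omega_t$ into $q^d$ congruent boxes, and require $g$ to have mean zero on each. These are linear conditions on $u$, and they imply $X^2\le q^{-2}\int_{\omega_t}|\nabla g|^2$. With $q=\lceil C'\sqrt{\beta(1+D)}\rceil$ and $C'$ large, we obtain $X^2\le CR^2Z^2$. By (3.5),
$$\theta\int_{\omega_t}mw^2\le\theta(\sup m)^{1-\beta}X^2\le CR^5\theta^\beta Z^2=CR^{5-C_0}Z^2.$$
The last constant is independent of $C_0$, and $R\ge3$. So we can fix $C_0$ such that the right side is at most $\frac12Z^2$. Inserting this into (3.9) gives $\mathcal E_t\le2\mathcal R_t$. Finally, $q^d\le C(1+(\beta D)^{d/2})$. ∎

We have no pointwise bound on $\nabla\psi$, so the surface term needs a covering adapted to the weight. Coverings of this kind go back to Rozenblum [17].

**Lemma 3.4 (Weak approximation on slices).** *Let $n\ge1$, let $E\subset H_B(\omega^*)$ be finite-dimensional, and put $M_t=\int_{\Sigma_t}|\nabla\psi|_A^2$. For almost every $t\in(H,1)$,*
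$$\mathcal R_t\le C\Big(\frac{\sqrt\Lambda}{n}+\frac P{n^2}\Big)\mathcal E_t'$$
*on a subspace of $E$ of codimension at most $C\big(n^{d-1}+M_t^{(d-1)/2}\big)$.*

*Proof.* Put $k=d-1$ and $v=\sqrt m\,w$. For almost every $t$, the set $\Sigma_t$ consists of at most $2d$ boxes of dimension $k$ with sides in $[\frac14,1]$, on which $v$, $w$ and $\psi$ are $H^1$ functions.

Fix such a face and a small constant $c_0\le8^{-2}$. For each point of the face, choose a $k$-cube centered there whose intersection $K$ with the face satisfies
$$\int_K\big(|\nabla\psi|_A^k+n^k\big)=c_0.$$
By continuity this is possible with a side length $h\le1/(4n)$. The sides of $K$ then lie in $[h/2,h]$. Besicovitch's covering theorem gives a subcover with bounded overlap. It has at most $C(n^k+M_t^{k/2})/c_0$ members.

Require $v$ to have mean zero on each member $K$. Let $(r,r^*)=(1,\infty)$ if $k=1$, and $(r,r^*)=(\frac43,4)$ if $k=2$. Put $e_K^2=\int_Km|\nabla w|_A^2$. We have $\nabla v=\sqrt m\,\nabla w+\frac12v\nabla\psi$. The scale-invariant Sobolev–Poincaré inequality and Hölder's inequality give
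$$\|v\|_{L^{r^*}(K)}\le C\|\nabla v\|_{L^r(K)}\le Ch^{1/2}e_K+Cc_0^{1/k}\|v\|_{L^{r^*}(K)}.$$
For $c_0$ small, it follows that $\|v\|_{L^{r^*}(K)}^2\le Ce_K^2/n$. Using Hölder's inequality again,
$$\int_Kv^2\le Cn^{-2}e_K^2,\qquad\int_K|\nabla\psi|_Av^2\le Cn^{-1}e_K^2.$$
Now sum over the cover and the faces, and use $\sum_Ke_K^2\le C\mathcal E_t'$. The first term of $\mathcal R_t$ is bounded by the Cauchy–Schwarz inequality. ∎

### 3.2 Decay of the local eigenvalues

Define
$$\Phi(n)=\frac{\delta n^2}{\sqrt\Lambda\,n+P+D}.$$

**Theorem 3.5 (Exponential convergence for general flows).** *Assume (G). There are $C,c>0$, depending only on $d$ and $C_\chi$, with the following property. If an integer $n\ge1$ satisfies*
$$\Phi(n)\ge C\log R\qquad\text{and}\qquad n^{2-2/d}\,\Phi(n)\ge D\log R, \tag{3.10}$$
*then*
$$\sqrt{\lambda_N}\le e^{-c\,\Phi(n)}\qquad\text{for all }N\ge Cn^{d-1}.$$

*Proof.* Write $\Phi=\Phi(n)$ and take $S=c_2\Phi$, where $c_2\in(0,1]$ is fixed below. The first condition in (3.10), with $C$ large in terms of $c_2$, ensures that $S\ge2C_0\log R$.

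Let $I$ be the set of $t\in(H,1)$ with $M_t\le4\delta^{-1}\int_{\omega^*}|\nabla\psi|_A^2$. Then $|I|\ge\delta/2$. By (3.5), for $t\in I$,
$$M_t\le CDS/\delta\le Cn^2.$$
The second condition in (3.10) gives $(S^{-1}D\log R)^{d/2}\le c_2^{-d/2}n^{d-1}$.

Let $E\subset H_B(\omega^*)$ be finite-dimensional. By Lemmas 3.3 and 3.4, for almost every $t\in I$,
$$\mathcal E_t'\ge\frac{c\,n^2}{\sqrt\Lambda\,n+P}\,\mathcal E_t$$
on a subspace of codimension at most $N_0$, where $N_0\le C(c_2)n^{d-1}$. The constant $c$ here does not depend on $c_2$.

Suppose that $\dim E\ge2N_0+2$. Apply Lemma 3.1 to the subspace on which $\int_\omega w=\int_{\omega^*}u=0$. We obtain $u\ne0$ with
$$\mathcal E_H(u)\le e^{-c_1\Phi}\mathcal E_1(u),$$
where $c_1$ is independent of $c_2$.

It remains to remove the weight. By extension, (3.6) also holds with $\omega$ in place of $\omega^*$. Together with (3.5) and the Poincaré inequality for $w$, this gives
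$$\|\chi u\|_a\le C\sqrt\Lambda\,\|mw\|_{H^1(\omega)}\le CR^5e^S\|w\|_{H^1(\omega)}\le CR^5e^S\mathcal E_H(u)^{1/2}.$$
Similarly, (3.6) and the Poincaré inequality for $u$ give
$$\mathcal E_1(u)=\int_{\omega^*}m^{-1}|\nabla u-u\nabla\psi|_A^2\le CR^2\|u\|_{a,\omega^*}^2.$$
Choose $c_2=\min(1,c_1/4)$. Then $\|\chi u\|_a\le CR^6e^{-c_1\Phi/4}\|u\|_{a,\omega^*}$. The first condition in (3.10) absorbs the prefactor, and (3.2) completes the proof. ∎

**Corollary 3.6 (Péclet thresholds).** *Assume (G), $P\ge2$ and $D\le C_*P$. With constants that also depend on $\Lambda$, $\delta$ and $C_*$,*
$$\sqrt{\lambda_N}\le\exp\Big(-c\,\frac{N^{2/(d-1)}}{N^{1/(d-1)}+P}\Big)\qquad\text{for all }N\ge C\big(P\sqrt{\log P}\big)^{\gamma_d}.$$
*If in addition $D\le P^{(d-1)/d}$, the same bound holds for all $N\ge C(P\log P)^{(d-1)/2}$.*

*Proof.* We have $\Phi(n)\ge c\min(n,n^2/P)$ and $\log R\le C\log P$. Hence (3.10) holds for $n\ge C(P^2\log P)^{d/(4d-2)}$. In the second case it holds for $n\ge C\sqrt{P\log P}$. Apply Theorem 3.5 with the largest $n$ that it permits for the given $N$. ∎

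If the divergence is nonnegative, no weight is needed and the constants are explicit.

**Theorem 3.7 (Flows without sinks).** *Let $\omega^*$ be convex and let $\operatorname{div}b\ge0$ in $\omega^*$. For all integers $n\ge1$ and $N>4dn^{d-1}$,*
$$\sqrt{\lambda_N}\le\Big(1+\frac{C_\chi\sqrt\Lambda}{\pi}\Big)\exp\Big(-\frac{\delta n^2}{4\sqrt\Lambda\,n+P}\Big).$$

*Proof.* In this proof let $\mathcal E_t(u)=\|u\|_{a,\omega_t}^2$. Taking $v=u$ in (3.3) and integrating the convection term by parts gives
$$\mathcal E_t(u)\le\int_{\Sigma_t}\Big(\sqrt\Lambda\,|u||\nabla u|_A+\tfrac P2u^2\Big).$$
Divide each face of $Q_t$ into $n^{d-1}$ congruent cubes and intersect them with $\omega^*$. Require $u$ to have mean zero on each nonempty piece. The Poincaré constant of a convex set is at most its diameter divided by $\pi$ [16], which here is at most $1/(2n)$. Thus $\int_{\Sigma_t}u^2\le\mathcal E_t'(u)/(2n^2)$, and
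$$\mathcal E_t\le\Big(\frac{\sqrt\Lambda}n+\frac P{4n^2}\Big)\mathcal E_t'$$
on a subspace of codimension at most $2dn^{d-1}$.

The further condition $\int_\omega u=0$ ensures that $\|\chi u\|_a\le(1+C_\chi\sqrt\Lambda/\pi)\|u\|_{a,\omega}$. Now apply Lemma 3.1 with $I=(H,1)$ and use (3.2). ∎

**Remark 3.8.** Fix the geometry and a Lipschitz velocity field, and let $a_{\min}=\varepsilon\to0$. Up to logarithms, the thresholds compare as follows.

| Estimate | Diffusion | $d=2$ | $d=3$ |
|---|---|---|---|
| (1.1), from [8] | $a_{\max}\le1$ | $\varepsilon^{-3}$ | $\varepsilon^{-15/4}$ |
| Theorem 3.5 | $a_{\max}\le1$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-9/7}$ |
| Theorem 3.5 | $a_{\max}\le C\varepsilon$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-6/5}$ |
| Theorem 3.7, $\operatorname{div}b\ge0$ | $a_{\max}\le1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |

Estimate (1.1) is stated for general truncated cubes, whereas our theorems need boxes or convexity. For $b=0$, Theorem 3.7 recovers the rate of [7].

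### 3.3 Iterative MS-GFEM

Let $\operatorname{div}b=0$ in $\Omega$, and let $\Gamma_D$ have positive measure. Then $B(v,v)\ge\|v\|_a^2$ on $H^1_D(\Omega)$. Let $\pi_j$ and $\pi_S$ be the $B$-Galerkin projections onto $H^1_{D,0}(\omega_j^*)$ and onto the coarse space $\sum_j\chi_jS_j$. The hybrid Schwarz iteration of [8] multiplies the error by $I-G$, where
$$Gv=\sum_j\chi_j\pi_jv+\pi_S\Big(v-\sum_j\chi_j\pi_jv\Big).$$
Let $\kappa$ and $\kappa^*$ bound the overlap of $\{\omega_j\}$ and $\{\omega_j^*\}$. Let $C_F$ satisfy $\|\phi\|_{L^2}\le C_FH_j^*\|\nabla\phi\|_{L^2}$ on every $H^1_{D,0}(\omega_j^*)$. In this subsection, $P$ and $\delta$ denote the largest and the smallest subdomain value, respectively.

**Corollary 3.9 (Coarse dimension for divergence-free flows).** *In this setting, let all $\omega_j^*$ be convex and let $\vartheta\in(0,1)$. Put*
$$L=\log\frac{(2+C_FP)^2\sqrt{\kappa\kappa^*}\,(1+C_\chi\sqrt\Lambda/\pi)}{\vartheta}.$$
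*If $n_j\ge4d\,\big\lceil4\sqrt\Lambda\,L/\delta+\sqrt{PL/\delta}\,\big\rceil^{d-1}$ for all $j$, then $\|v-Gv\|_a\le\vartheta\|v\|_a$ for all $v\in H^1_D(\Omega)$.*

*Proof.* For $\phi\in H^1_{D,0}(\omega_j^*)$, integration by parts gives
$$B(v,\phi)=a(v,\phi)+\int\phi\,b\cdot\nabla v\le(1+C_FP)\|v\|_{a,\operatorname{supp}\phi}\|\phi\|_a. \tag{3.11}$$
The choice $\phi=\pi_jv$ shows that $\|v-\pi_jv\|_{a,\omega_j^*}\le(2+C_FP)\|v\|_{a,\omega_j^*}$.

Since $v-\pi_jv\in H_B(\omega_j^*)$, we can choose $\varphi_j\in S_j$ according to (3.1). Put $z_j=\chi_j(v-\pi_jv-\varphi_j)$ and $e=v-Gv$. Then $e-\sum_jz_j$ lies in the coarse space. Galerkin orthogonality and (3.11) give
$$\|e\|_a^2\le\sum_jB(e,z_j)\le(2+C_FP)^2\sqrt{\kappa\kappa^*}\,\max_j\sqrt{\lambda_{j,n_j+1}}\;\|e\|_a\|v\|_a.$$
The claim follows from Theorem 3.7. ∎

## 4 Lower bounds

In this section $\overline{\omega^*}\subset\Omega$, and points are written as $y=(x,z)\in\mathbb R\times\mathbb R^{d-1}$.

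### 4.1 A constant velocity field

**Theorem 4.1 (Sharpness without sinks).** *Let $A=a_{\min}\operatorname{diag}(\Lambda,1,\dots,1)$, and let $b$ be a constant positive multiple of $e_1$. Suppose that $\chi=1$ on the concentric cube of side $H^0=(1-\delta_0)H^*\ge H^*/2$. Then, for all integers $n\ge1$,*
$$\lambda_{n^{d-1}}\ge2^{-d}\exp\Big(-\frac{C(d)\,\delta_0n^2}{\sqrt\Lambda\,n+P}\Big).$$

*Proof.* Normalize as before and center the cubes at the origin. For $\xi\in(2\pi/H^0)\{1,\dots,n\}^{d-1}$, let $\mu>0$ solve $\Lambda\mu^2+P\mu=|\xi|^2$. Then $e^{-\mu x}\prod_i\cos(\xi_iz_i)$ solves the homogeneous equation, and
$$\mu\le\min\big(|\xi|/\sqrt\Lambda,\ |\xi|^2/P\big)\le Cn^2/(\sqrt\Lambda\,n+P).$$
These modes are orthogonal in energy over each period cell in $z$. The cross-section of $\omega^*$ is covered by $2^{d-1}$ such cells. Moreover,
$$\int_{|x|<1/2}e^{-2\mu x}\le2e^{\mu\delta_0}\int_{|x|<H^0/2}e^{-2\mu x}.$$
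Apply (3.2) to the span of the modes. ∎

When $\delta_0$ is comparable to $\delta$, the exponent in Theorem 3.7 is thus sharp in all parameters. The same holds for the rate $\Phi$ in Theorem 3.5 when $D\le CP$.

### 4.2 A branching flow with many sinks

**Theorem 4.2 (Sharpness of the threshold exponent).** *Let $\omega^*=(-3,3)^d$ and $\omega=(-\frac52,\frac52)^d$, and let $\chi=1$ on $[-2,2]^d$. For every $\eta>0$ there are a constant $C_\eta$, a sequence $\varepsilon\to0$, and coefficients $A$, $b$ on $\omega^*$ depending on $\varepsilon$, such that*
$$C_\eta^{-1}\varepsilon I\le A\le C_\eta\varepsilon I,\qquad1\le\|b\|_\infty\le\|b\|_{W^{1,\infty}}\le C_\eta,$$
*and*
$$\lambda_N\ge C_\eta^{-1}\qquad\text{for all }N\le\varepsilon^{-\gamma_d+\eta}.$$

Here $P\sim\varepsilon^{-1}$, $D\le CP$, and $\Lambda$ is bounded, so Corollary 3.6 applies to these coefficients.

The flow distributes inflow data of wavelength $\ell^{d/(d-1)}$ among almost $\ell^{-d}$ sinks of size $\ell$. Diffusion damps such data by $\exp(-C\varepsilon\ell^{-2d/(d-1)})$, while each sink amplifies them by $\exp(c\ell^2/\varepsilon)$. We choose $\ell$ so that the amplification just prevails.

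*Proof.* Let $p=d/(d-1)$. For a large $M\in16\mathbb N$, put $\rho=M^{1-d}$, so that $\rho^{-p}$ is an integer. For $J\in\mathbb N$ and a small $\mu_0>0$, set
$$\ell=\rho^J,\qquad\mu=\mu_0\ell^{p-1},\qquad\varepsilon=\mu\ell^2.$$
Constants may depend on $M$, but not on $J$ or $\mu_0$. All statements are meant for $J$ large, given $M$ and $\mu_0$. In particular, $e^{c/\mu}$ exceeds any fixed power of $1/\ell$.

**Step 1: Geometry.** Let $K=[-1,1]^d$ and $k=(8\rho)^{-d}$. Since $p(d-1)=d$, we can choose $k$ distinct points in each of the two sets
$$4\rho^p\mathbb Z^{d-1}\cap[-\tfrac14,\tfrac14]^{d-1},\qquad 4\rho\mathbb Z^d\cap[-\tfrac14,\tfrac14]^d.$$
Call them $z_i$ and $y_i$, and define
$$T_i(x,z)=(\rho x,\ z_i+\rho^pz),\qquad U_i(y)=y_i+\rho y.$$
The boxes $T_iK$ are pairwise disjoint and lie in $(-\frac12,\frac12)^d$. The same holds for the cubes $U_iK$.

There is a smooth diffeomorphism $\Psi$ of $\mathbb R^d$ that is the identity outside a compact subset of the interior of $K$ and equals $U_i\circ T_i^{-1}$ near $T_iK$. This is an instance of the disc theorem of differential topology. To construct it, contract each box to a tiny cube by the flow of a cut-off linear field. Then translate these cubes one at a time along paths avoiding the others, which is possible for $d\ge2$. Finally, expand them onto the $U_iK$.

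Put $\Psi_0=\mathrm{id}$. Let $\Psi_J=U_i\circ\Psi_{J-1}\circ T_i^{-1}$ on $T_iK$, and $\Psi_J=\Psi$ elsewhere. Each $\Psi_J$ is a smooth diffeomorphism and is the identity outside $K$ and near $\partial K$.

For a word $\sigma=(i_1,\dots,i_s)$, let $T_\sigma=T_{i_1}\circ\dots\circ T_{i_s}$, and define $U_\sigma$ likewise. Then $T_\sigma(x,z)=(\rho^sx,z_\sigma+\rho^{ps}z)$. The $k^J$ points $z_\sigma$ with $|\sigma|=J$ are distinct and belong to $4\ell^p\mathbb Z^{d-1}$.

**Step 2: Coefficients.** Let $\alpha(x)$ be smooth and positive, with $\alpha=x^{2p-2}$ for $x\ge\rho$. Let $\alpha_*(x,z)$ be a smooth convex combination of $\alpha(x)$ and $\rho^{2p-2}\alpha(x/\rho)$ that equals the former near $\partial K$ and the latter on $[-\frac12,\frac12]^d$. Then $\alpha_*=x^{2p-2}$ for $x\ge\rho$.

Put $r=1/480$. Choose a smooth $\zeta$ with $0\le\zeta\le1$ that equals one on $\{|x-\frac12|\le r,\ |z|\le r\}$ and is supported in $\{|x-\frac12|<2r,\ |z|<2r\}$. The field $W=\zeta\,(\frac12,-z)$ will create a sink at $(\frac12,0)$.

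Write $\mathcal L^\varepsilon[\alpha]=\varepsilon(\partial_x^2+\alpha\Delta_z)-x\partial_x$, and denote the push-forward of an operator under a map $T$ by $T_*$. On $K$, define $\mathcal L_0^\varepsilon=\mathcal L^\varepsilon[\alpha]+W\cdot\nabla$ and
$$\mathcal L_J^\varepsilon=\begin{cases}(T_i)_*\mathcal L_{J-1}^{\varepsilon/\rho^2}&\text{on }T_iK,\\ \mathcal L^\varepsilon[\alpha_*]&\text{elsewhere in }K.\end{cases}$$
By the choice of $\alpha_*$, the coefficients are smooth. Outside $K$, set
$$\mathcal L_J^\varepsilon=\mathcal L^\varepsilon[\alpha]-\sum_{i}\operatorname{sgn}(z^{(i)})\,(|z^{(i)}|-1)^+\,\partial_{z^{(i)}},$$
where $z^{(i)}$ are the components of $z$. Define $A$ and $b$ by
$$\mathcal L:=(\Psi_J)_*\mathcal L_J^\varepsilon=\operatorname{div}(A\nabla\,\cdot\,)+b\cdot\nabla.$$
Thus $-\mathcal L$ is the formal adjoint of the convection-diffusion operator.

The cube $K$ is the union of the pieces $U_\sigma(K\setminus\bigcup_iU_iK)$ with $|\sigma|<J$ and $U_\sigma K$ with $|\sigma|=J$. On a piece with $|\sigma|=s$,
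$$A=\varepsilon\,\hat A\circ U_\sigma^{-1},\qquad b=\rho^s\big(\hat b_0+\varepsilon\rho^{-2s}\hat b_1\big)\circ U_\sigma^{-1}.$$
Here $(\hat A,\hat b_0,\hat b_1)$ is one of two fixed smooth triples on $K$, with $\hat A$ positive definite. Since $\varepsilon\rho^{-2s}\le\mu\le1$, the asserted bounds on $A$ and $b$ follow.

Next, on the slab $\frac18<X<X_1:=3/\ell$, consider
$$\mathcal M=\mu(\partial_X^2+X^{2p-2}\Delta_Z)-X\partial_X+W\cdot\nabla.$$
Put $\langle X\rangle=\max(X,1)$, and let $\mathcal T$ be the part of the slab where $|Z|<\frac1{20}\langle X\rangle^p$. For $|\sigma|=J$, we claim that
$$\mathcal L_J^\varepsilon=(T_\sigma)_*\mathcal M\qquad\text{on }T_\sigma\mathcal T. \tag{4.1}$$
There are three cases.

- The part $x\le\ell$ of the tube lies in $T_\sigma K$, where (4.1) holds by construction.
- Let $\rho^{s+1}<x\le\rho^s$ with $0\le s<J$, and let $\sigma'$ be the prefix of $\sigma$ of length $s$. Since $|z_\sigma-z_{\sigma'}|_\infty\le\frac12\rho^{ps}$, this part lies in $T_{\sigma'}(K\cap\{x>\rho\})$. The operator there is $\mathcal L^\varepsilon[x^{2p-2}]$.
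- For $1<x<3$ we have $|z|_\infty\le\frac12+\frac9{20}<1$, and the operator is again $\mathcal L^\varepsilon[x^{2p-2}]$.

**Step 3: A single sink.** Define
$$V=\big((X-\tfrac12)^+\big)^2+r^{-2}\Big(\big((X-\tfrac12)^-\big)^2+|Z|^2\Big),\qquad\mathcal C=\{V<\tfrac14\}.$$
Let $h$ solve
$$\mathcal Mh=\mathbf 1_{\mathcal C}(h-1),\qquad h=0\text{ at }X=\tfrac18,\qquad\partial_Xh=0\text{ at }X=X_1.$$
We obtain $h$ as the increasing limit of solutions on bounded cylinders with zero lateral data. The comparison principle applies on these cylinders after even reflection at $X_1$. It gives $0\le h\le1$ and the three barriers below. In them, $\tau>0$ is a small fixed constant.

*(a) Near the sink.* The drift of $\mathcal M$ is $\mathbf v=(-X+\zeta/2,-\zeta Z)$. Consider the set $\{V\le1\}$. Where $|X-\frac12|\le r$, we have $\zeta=1$ and $\mathbf v\cdot\nabla V=-2V$. Elsewhere in this set $X>\frac12+r$, and $\mathbf v\cdot\nabla V\le-2(X-\frac12)^2\le-2r^2V$. Also $|\nabla V|^2\le CV$ and $|\nabla^2V|\le C$. Hence $\bar q=e^{\tau(V-1)/\mu}$ satisfies
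$$\mathcal M\bar q\le\tau(C-r^2V/\mu)\bar q\le\mathbf 1_{\mathcal C}\bar q.$$
Comparison with $1-h$ gives
$$1-h\le e^{-\tau(1-V)/\mu}\qquad\text{on }\{V\le1\}. \tag{4.2}$$

*(b) Downstream.* The function $e^{(X-3/8)/(8\mu)}$ is a supersolution for $\frac18<X<\frac38$. Therefore
$$h\le e^{-1/(128\mu)}\qquad\text{for }X\le\tfrac5{16}. \tag{4.3}$$

*(c) Away from the axis.* Let $\Theta(X)=X^{2p-2}/(p-1)$. Then $X\Theta'=2X^{2p-2}$. Since $p\le2$, we also have $|\Theta''|+\Theta'^2\le CX^{2p-2}$ for $X\ge\frac18$. For a unit vector $e$, put
$$\bar h=\exp\Big(-\frac\tau\mu\big(e\cdot Z-2r-\tau\Theta(X)\big)\Big).$$
On $\{e\cdot Z>2r\}$,
$$\mathcal M\bar h=\frac{\tau^2}\mu\big(\mu\Theta''+\tau^2\Theta'^2-X^{2p-2}\big)\bar h\le0.$$
Moreover, $\bar h\ge1$ on $\{e\cdot Z=2r\}$ and $\partial_X\bar h\ge0$. Hence $h\le\bar h$ there. Since $\tau\Theta\le r\langle X\rangle^p$ for small $\tau$,
$$h\le e^{-\tau|Z|/(2\mu)}\qquad\text{for }|Z|\ge\tfrac1{80}\langle X\rangle^p. \tag{4.4}$$

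We also need a lower bound at the inflow end. For $|\xi|_\infty\le\pi/4$, put
$$\mathsf y(X)=\int h(X,Z)\cos(\xi\cdot Z)\,dZ.$$
By (4.2), $h(1,Z)\ge\frac12$ for $|Z|\le r/2$. Together with (4.4) and $h\ge0$, this gives $\mathsf y(1)\ge c$. For $X>1$, neither $W$ nor $\mathcal C$ is present, so
$$\mu\mathsf y''-X\mathsf y'-\mu|\xi|^2X^{2p-2}\mathsf y=0,\qquad\mathsf y'(X_1)=0.$$
Applied to the decreasing function $e^{-\mu|\xi|^2\Theta}$, the differential operator gives
$$\mu|\xi|^2\big(X^{2p-2}-\mu\Theta''+\mu^2|\xi|^2\Theta'^2\big)e^{-\mu|\xi|^2\Theta}\ge0.$$
By comparison, the Fourier transform of $h$ in $Z$ satisfies
$$|\hat h(X_1,\xi)|\ge\mathsf y(X_1)\ge c\,e^{-C\mu\ell^{2-2p}}=c\,e^{-C\mu_0^2/\mu}. \tag{4.5}$$

**Step 4: Approximate adjoint solutions.** Choose a smooth cut-off $\phi$ with the following properties:

- it equals one on $\{X\ge\frac14,\ |Z|\le\frac1{40}\langle X\rangle^p\}$;
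- it is supported in $\{X\ge\frac3{16},\ |Z|\le\frac1{25}\langle X\rangle^p\}$;
- it has $\partial_X\phi=0$ at $X_1$, and derivatives up to order two bounded independently of $J$.

In a neighborhood of fixed width of $\operatorname{supp}\nabla\phi$, we have $\mathcal Mh=0$, and $h\le e^{-c/\mu}$ by (4.3) and (4.4). Local $W^{2,q}$ estimates [6, Chapter 9], with reflection at $X_1$, give the same bound for $\nabla h$ on $\operatorname{supp}\nabla\phi$, up to a power of $1/\ell$. On $\mathcal C$ we use (4.2). Altogether there is $c_*>0$, independent of $\mu_0$, such that
$$\|\mathcal M(\phi h)\|_\infty+\|((1-\phi)h)(X_1,\cdot)\|_{L^2}\le e^{-c_*/\mu}. \tag{4.6}$$

For $|\sigma|=J$, let $h_\sigma=(\phi h)\circ T_\sigma^{-1}\circ\Psi_J^{-1}$, extended by zero. Then $h_\sigma\in H^2(\omega^*)$, and its conormal derivative vanishes on $\partial\omega^*$. By (4.1) and (4.6),
$$\|\mathcal Lh_\sigma\|_\infty\le e^{-c_*/\mu}. \tag{4.7}$$
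Let $g_\sigma$ be the trace of $h_\sigma$ on the face $\{x=3\}$, and let $g=\sum_\sigma c_\sigma g_\sigma$. The points $Z_\sigma=z_\sigma/\ell^p$ are distinct elements of $4\mathbb Z^{d-1}$. So the functions $e^{-i\xi\cdot Z_\sigma}$ are orthogonal on $\{|\xi|_\infty\le\pi/4\}$. Plancherel's theorem and (4.5) give
$$\Big\|\sum_\sigma c_\sigma h(X_1,\cdot-Z_\sigma)\Big\|_{L^2}\ge c\,e^{-C\mu_0^2/\mu}\Big(\sum_\sigma c_\sigma^2\Big)^{1/2}.$$
Fix $\mu_0$ with $C\mu_0^2\le c_*/4$. The cut-off error is controlled by (4.6). Rescaling and changing the norm of $(c_\sigma)$ cost only powers of $\ell$. Hence
$$\sum_\sigma|c_\sigma|\le e^{c_*/(2\mu)}\|g\|_{L^2}. \tag{4.8}$$
In particular, the $g_\sigma$ are linearly independent.

**Step 5: The eigenvalues.** Let $E$ be the space of all $u\in H^1(\omega^*)$ for which there is $g\in\operatorname{span}\{g_\sigma\}$ with
$$\int_{\omega^*}(A\nabla u-ub)\cdot\nabla v=\int_{\{x=3\}}gv\qquad\text{for all }v\in H^1(\omega^*). \tag{4.9}$$
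Then $E\subset H_B(\omega^*)$. The left side defines a Fredholm operator of index zero, so $\dim E\ge k^J$.

For $u\in E$ with $g=\sum c_\sigma g_\sigma$, take $v=\sum c_\sigma h_\sigma$. By Green's formula, (4.7) and (4.8),
$$\|g\|_{L^2}^2=-\int_{\omega^*}u\,\mathcal Lv\le Ce^{-c_*/(2\mu)}\|g\|_{L^2}\|u\|_{L^2(\omega^*)}.$$
Consequently, $\|g\|_{L^2}^2\le\varepsilon\|u\|_{L^2(\omega^*)}^2$.

It remains to locate the energy of $u$. Let $\varrho=((|y|_\infty-\frac54)^+)^{8d}$, and let $\varrho'$ be its derivative with respect to $|y|_\infty$. The explicit form of $b$ outside $K$ gives
$$-b\cdot\nabla\varrho\ge\tfrac14\varrho',\qquad\operatorname{div}b\ge-d\ \text{ on }\operatorname{supp}\varrho,\qquad-b\cdot\nu\ge2\ \text{ on }\partial\omega^*.$$
Also $\varrho'\ge4d\varrho$ in $\omega^*$. Testing (4.9) with $\varrho^2u$ yields
$$\|\varrho u\|_a^2+\int_{\omega^*}\big(\tfrac12\varrho^2\operatorname{div}b-\varrho\,b\cdot\nabla\varrho-|\nabla\varrho|_A^2\big)u^2-\tfrac12\int_{\partial\omega^*}\varrho^2u^2\,b\cdot\nu=\int_{\{x=3\}}g\varrho^2u.$$
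The first two terms in the bracket add up to at least $\frac18\varrho\varrho'$. The boundary term absorbs the trace of $u$ on the right. With $U=\{y\in\omega^*:|y|_\infty>\frac32\}$, we obtain
$$\|\varrho u\|_a^2+c\|u\|_{L^2(U)}^2\le C\|g\|_{L^2}^2+C\varepsilon\|u\|_{L^2(\omega^*)}^2\le C\varepsilon\|u\|_{L^2(\omega^*)}^2.$$
For small $\varepsilon$, the contribution of $U$ on the right can be absorbed. Since $\chi=1$ on $\omega^*\setminus U$, Friedrichs' inequality bounds the rest by $C\|\chi u\|_a^2$. Therefore
$$\|u\|_{a,\omega^*}^2\le\|\chi u\|_a^2+C\big(\|\varrho u\|_a^2+\varepsilon\|u\|_{L^2(U)}^2\big)\le C\|\chi u\|_a^2.$$
By (3.2), $\lambda_N\ge1/C$ for all $N\le k^J$.

Finally,
$$k^J=\ell^{-d\,(1-\log8/\log(1/\rho))},\qquad\ell=(\varepsilon/\mu_0)^{1/(p+1)},\qquad\frac d{p+1}=\gamma_d.$$
Taking $M$ and then $J$ large gives $k^J\ge\varepsilon^{-\gamma_d+\eta}$. ∎

## 5 Conclusions

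On box-shaped subdomains with fixed contrast and oversampling, and with $D\le CP$, the worst-case number of local eigenfunctions required before the eigenvalues decay grows with the exponent $d(d-1)/(2d-1)$ in the Péclet number. The exponent is $(d-1)/2$ if the divergence is nonnegative or if $D\le P^{(d-1)/d}$. Beyond these thresholds, the decay rate agrees with that of a constant flow up to the constant in the exponent.

Three questions remain open. The lower bound of Theorem 4.2 loses an arbitrarily small power of $P$, and its coefficients vary with $\varepsilon$. Our convergence result for the iteration is limited to divergence-free flows; in the indefinite case, the global estimate [8, Theorem 3.8] can use Theorem 3.5 but still needs its resolution conditions. Lastly, we have not treated discretizations such as the discontinuous Galerkin scheme of [8]. Nonlocal tools for a discrete positive weight would be needed where no maximum principle is available; see [11] for monotone schemes.

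## References

[1] I. Babuška, R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.* 9 (2011), 373–406.

[2] F. Bonizzoni, P. Freese, D. Peterseim. Super-localized orthogonal decomposition for convection-dominated diffusion problems. arXiv:2206.01975.

[3] J. Droniou. Non-coercive linear elliptic problems. *Potential Anal.* 17 (2002), 181–203.

[4] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* 3rd ed., Springer, 2012.

[5] S. Fu, E. Chung, G. Li. Wavelet-based edge multiscale finite element methods for singularly perturbed convection-diffusion equations. arXiv:2309.12108.

[6] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[7] M. Hauck, C. Ma, D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230.

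[8] L. Holbach, P. Bastian, R. Scheichl. Robust spectral preconditioning for high-Péclet number convection-diffusion. arXiv:2509.17531.

[9] K. Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026, as cited in [7].

[10] D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.

[11] R. D. Lazarov, I. D. Mishev, P. S. Vassilevski. Finite volume methods for convection-diffusion problems. *SIAM J. Numer. Anal.* 33 (1996), 31–55.

[12] H. Lee. Well-posedness of linear elliptic equations with $L^d$-drifts under divergence-type conditions. arXiv:2604.03601.

[13] P. Li, J. Wang. Counting dimensions of $L$-harmonic functions. *Ann. of Math.* 152 (2000), 645–658.

[14] C. Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. *Found. Comput. Math.* 26 (2026), 1699–1758.

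[15] C. Ma, R. Scheichl, T. Dodwell. Novel design and analysis of generalized finite element methods based on locally optimal spectral approximations. *SIAM J. Numer. Anal.* 60 (2022), 244–273.

[16] L. E. Payne, H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5 (1960), 286–292. See also M. Bebendorf, *Z. Anal. Anwendungen* 22 (2003), 751–756.

[17] G. V. Rozenblum. Distribution of the discrete spectrum of singular differential operators. *Dokl. Akad. Nauk SSSR* 202 (1972), 1012–1015.

[18] A. Strehlow, C. Ma, R. Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282.
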